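# Distributed Lipschitz Convex Optimization Needs $d\cdot\min(d,1/\varepsilon)$ Bits, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the communication that two nodes need to minimize a sum of Lipschitz convex functions on a Euclidean ball is determined up to polylogarithmic factors. The lower bound holds for every norm. Suppose that the nodes hold 1-Lipschitz convex functions on a $d$-dimensional unit ball and seek an $\varepsilon$-minimizer, and that $\kappa=\min(d,1/\varepsilon)$ exceeds an absolute constant. We prove that every randomized protocol exchanges $\Omega(d\kappa/\log^6\kappa)$ bits, regardless of the number of rounds and of local computation. Standard methods match this bound up to powers of $\log(d/\varepsilon)$ for the Euclidean norm, and for every norm when $\varepsilon\le 1/d$. Up to such factors, this closes the gap between $d$ and $d^2$ left by Tsitsiklis and Luo in 1987. The lower bound extends to the cuts of a network and to noisy links, with Shannon capacity in place of the bit rate.

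## 1. Introduction

In the consensus problem, the nodes of a network minimize the average of their local convex functions. Distributed subgradient descent [1], dual averaging [2] and the alternating direction method of multipliers (ADMM) [3] all solve it by exchanging $d$-dimensional vectors. Rao, Rini and Goldsmith [4] considered links that carry only $m$ coordinates per time slot. With round robin sharing, their distributed coordinate dual averaging (DCDA) algorithm reaches accuracy $\varepsilon$ on a fixed network in about $d/(m\varepsilon^2)$ slots. They concluded that halving the rate doubles the time. That conclusion rests on an upper bound for one algorithm. It leaves open how much information any algorithm has to send.

This question goes back to Tsitsiklis and Luo [5]. For two nodes they proved a lower bound of order $d\log(1/\varepsilon)$ bits, essentially the length of the answer, and an upper bound of order $d^2$ times logarithms. In the Euclidean case, $O(1/\varepsilon)$ vector exchanges also suffice [6, 7]. The best upper bound is thus about $d\min(d,1/\varepsilon)$.

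Stronger lower bounds are known in other models. Arjevani and Shamir [8] proved that $\Omega(1/\varepsilon)$ rounds are necessary for algorithms that obey a span condition. The bandwidth lower bounds of Tyurin [9], for non-convex problems, assume zero-respecting algorithms that select coordinates independently of the data. Quadratic bit bounds are known for one-way protocols [8, 10], for linear algebra over finite fields [11], and for exact or relative-error problems with inputs of a given bit length [12, 13]. Other bounds address the number of nodes [14] or the number of gradient queries [15]. To our knowledge, the literature contains no bound of order $d^{1+c}$, with $c>0$, for unrestricted two-node protocols at inverse polynomial additive accuracy.

**Contributions:** We prove that $d\min(d,1/\varepsilon)$ bits are necessary, up to a polylogarithmic factor, for every norm and with no restriction on the algorithm. For Euclidean problems of large dimension on networks with a balanced bottleneck, such as rings, this determines the optimal running time up to logarithms. That time is inversely proportional to the link rate, as [4] suggested. With free local computation, its dependence on the accuracy is $\min(d,1/\varepsilon)$.

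The proof embeds a statistical test in a linear system. Detecting a correlation of about $1/k$ between two data sets takes about $k^2$ bits [16, 17]. When the data are arranged as $k\times k$ symmetric matrices, this correlation changes the number of eigenvalues of their sum that lie below a threshold. We show that one linear system of size $O(k\log^2k)$, solved to accuracy of order $1/k$, detects the change.

## 2. Problem formulation

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes. Node $i$ holds a convex function $f_i:\mathbb R^d\to\mathbb R$ that is $L$-Lipschitz with respect to a given norm. The goal is to minimize
$$f(x)=\frac1n\sum_{i=1}^nf_i(x)$$
over a known compact convex set $\mathcal X$.

Time is slotted. In each slot, each direction of each edge is used once as a memoryless channel of capacity at most $B$ bits. That is, the mutual information between its input and output is at most $B$ for every admissible input law. The noise is independent across links and slots. A *noiseless* link delivers $B\ge1$ bits exactly.

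**Algorithms:** Each node knows its own function completely and has unlimited memory and computing power. Nodes may use private and shared randomness, and a channel input may be any function of what the sender has seen. An algorithm is *$\varepsilon$-accurate in $T$ slots* if, for all admissible $f_1,\dots,f_n$, a designated node outputs after $T$ slots a point $\hat x\in\mathcal X$ with
$$\Pr\Big[f(\hat x)-\min_{\mathcal X}f\le\varepsilon\Big]\ge\frac23 .$$

**Cuts:** For $\emptyset\ne S\subsetneq V$, let $\partial S$ be the set of edges leaving $S$, and let
$$\alpha(S)=\frac{\min(|S|,\,n-|S|)}{n}.$$
The edge connectivity of $G$ is $\nu=\min_S|\partial S|$.

**Two-party protocols:** A protocol is a finite sequence of possibly real-valued messages. Each is a function of the speaker's input and private randomness, the shared randomness, and the earlier messages. The transcript $\Pi$ includes the shared randomness. The *information cost* is the supremum of $I(\text{inputs};\Pi)$ over all input laws. We use the standard rectangle property: when the inputs $x,y$ range over finite sets, the law of $\Pi$ has a density of the form $a(\pi,x)\,b(\pi,y)$ with respect to a fixed measure.

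The letters $c,C$ denote positive absolute constants that may change from line to line.

## 3. Main results

The main result bounds the information that must cross each cut.

**Theorem 1 (Lower bound).** *There are absolute constants $c,\kappa_0>0$ such that the following holds. Let the norm be arbitrary, and let $\mathcal X$ contain a ball of radius $R$ in that norm. For a cut $S$, set*
$$\kappa=\min\Big(d,\ \frac{\alpha(S)LR}{\varepsilon}\Big).$$
*If $\kappa\ge\kappa_0$, then every algorithm that is $\varepsilon$-accurate in $T$ slots satisfies*
$$T\ \ge\ \frac{c}{B\,|\partial S|}\cdot\frac{d\,\kappa}{\log^6\kappa}.$$
*If also $d\ge\kappa\log^2\kappa$, the exponent $6$ can be replaced by $4$.*

The next upper bound uses known methods [3, 5]. We include it so that rounding and routing are accounted for.

**Theorem 2 (Upper bound).** *Let the links be noiseless, let $\mathcal X$ be a ball of radius $R$, and let $\varepsilon\le LR/2$. Set $\Lambda=\log(ndLR/\varepsilon)$. There is a deterministic algorithm that is $\varepsilon$-accurate in*
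$$T\le C\,\kappa'\Lambda\Big(\frac{\lceil d/\nu\rceil\,\Lambda}{B}+n\Big)$$
*slots, where $\kappa'=\min(d,LR/\varepsilon)$ for the Euclidean norm and $\kappa'=d$ for an arbitrary norm.*

The two theorems give the following corollary, in which $\tilde\Theta$ hides powers of $\Lambda$.

**Corollary 1 (Optimal rate–time trade-off).** *In the setting of Th. 2, assume that the norm is Euclidean or that $\varepsilon\le LR/d$. Let $\min(d,LR/\varepsilon)$ be sufficiently large.*

*(i) For two nodes, the optimal number of bits is $\tilde\Theta\big(d\min(d,LR/\varepsilon)\big)$.*

*(ii) Suppose that $d\ge n\nu B$ and that some cut has $\alpha(S)=\Omega(1)$ and $|\partial S|=O(\nu)$. Then the optimal number of slots is*
$$\tilde\Theta\Big(\frac{d}{\nu B}\,\min\Big(d,\frac{LR}{\varepsilon}\Big)\Big).$$

Part (i) is the case $n=2$, $B=1$, since a protocol that exchanges $b$ bits can be run in $b$ slots. At $\varepsilon=LR/d$ it gives $\tilde\Theta(d^2)$ bits for every norm, although the answer can be written with $O(d\log d)$ bits. Part (ii) covers paths, the ring networks of [4] with bounded degree, and every fixed graph with graph-dependent constants.

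### 3.1. Steps of the lower bound

Th. 1 follows from three lemmas. In these lemmas and their proofs, vector norms are Euclidean and matrix norms are operator norms.

The first lemma is due, with a sharp constant, to Hadar, Liu, Polyanskiy and Shayevitz [17]. App. A gives a short proof of the form we need, following their argument.

**Lemma 1 (Weak correlations).** *Let $(X_i,Y_i)$ be finitely many independent pairs of uniform signs with $\mathbb E X_iY_i\in[0,\rho]$, where $\rho$ is below an absolute constant. Run a protocol on the inputs $X$ and $Y$. Let $P$ be the resulting law, and let $Q$ be the law when all correlations are zero. Then*
$$D(P_\Pi\|Q_\Pi)\le C\rho^2\,I_P(X,Y;\Pi).$$

The second lemma is the main new step.

**Lemma 2 (A linear system that detects correlation).** *There is an absolute constant $K\ge1$ such that the following holds for all large $k$. Set $\ell=\lceil\log_2k\rceil$ and $\rho=80\ell/k$, and let $\theta\in\{0,1\}$. Let $X,Y$ be $k\times k$ matrices whose entries $(X_{ab},Y_{ab})$ are independent jointly Gaussian pairs with standard marginals and correlation $\theta\rho$.*

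*There exist an independent Gaussian matrix $\Gamma$, a fixed unit vector $e$, and matrices $M_1=M_1(X,\Gamma)$ and $M_2=M_2(Y)$ with $O(k\ell^2)$ rows and columns, with the following properties. The maps $M_1,M_2$ are affine. These maps, the vector $e$ and the law of $\Gamma$ do not depend on $\theta$. With probability greater than $0.99$, we have $\|M_1\|<6$, $\|M_2\|<1$, and:*

- *if $\theta=0$, some $z$ with $\|z\|<K\sqrt k$ satisfies $\|(M_1+M_2)z-e\|<k^{-2}$;*
- *if $\theta=1$, every $z$ satisfies $\|(M_1+M_2)z-e\|>1/(K\sqrt k)$.*

The construction rests on the rational functions that Newman used to approximate $|x|$ [18]. Selecting one half of a spectrum through the decaying solutions of a recursion is also the mechanism of domain wall fermions [19].

The third lemma places many independent copies of this system side by side.

**Lemma 3 (Two parties, Euclidean norm).** *There is an absolute constant $c>0$ such that the following holds when $k$ is large and $k\ell^2\le cd$. Consider pairs of convex 1-Lipschitz functions $F_1,F_2$ on $\mathbb R^d$ whose sum has a global minimizer in the unit ball. Suppose that on every such pair a protocol lets a designated party output, with probability at least $2/3$, a point where $F_1+F_2$ is within $c/k$ of its minimum. Then its information cost is at least $c\,dk/\ell^4$.*

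### 3.2. Variations of the communication model

Th. 1 applies to the following versions of the settings in [4].

- **Quantized coordinate sharing:** if a message consists of $m$ coordinates of $b$ bits each, take $B=mb$ for static, round robin or data-independent random selection. For data-dependent selection, add $\log_2\binom dm$.
- **Noisy communication:** if a message is a vector in $\mathbb R^m$ of squared length at most $mP$, received in white Gaussian noise of variance $\sigma^2$, take $B=\frac m2\log_2(1+P/\sigma^2)$. The bound covers analog schemes and holds even with feedback.
- **Stochastic gradients:** a node that knows $f_i$ can simulate a stochastic oracle for it, so the bound is unchanged.
- **Entropic geometry:** the map $x\mapsto(x_{2a-1}-x_{2a})_{a\le d/2}$ is an $\ell_1$ contraction from the probability simplex onto the $\ell_1$ unit ball of dimension $\lfloor d/2\rfloor$. Composing with it shows that Th. 1 also holds on the simplex with the $\ell_1$ norm, with $R=1$ and adjusted constants.

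## 4. Conclusion

Minimizing a sum of two Lipschitz convex functions requires about $d\min(d,1/\varepsilon)$ bits in every norm. On the Euclidean ball, coordinate selection, coding and interaction can therefore save only a polylogarithmic factor in the worst case over the better of two classical methods that exchange whole vectors. We have not determined the logarithmic factors, the exact rate for other norms when $\varepsilon>1/d$, or the dependence on $n$ for networks without a balanced bottleneck.

# APPENDIX

## Appendix A: Proof of Lem. 1

All mutual informations are computed under $P$. The same protocol is run under both laws, so $D(P_{XY\Pi}\|Q_{XY\Pi})=I(X;Y)$. By the rectangle property, $Q_{XY|\Pi}$ is a product measure. The chain rule therefore gives
$$D(P_\Pi\|Q_\Pi)\le I(X;Y)-I(X;Y|\Pi).$$

Set $U_i=(\Pi,X_{<i},Y_{>i})$ and $\delta_i=I(X_i;Y_i)-I(X_i;Y_i|U_i)$. By the chain rule, $I(X;Y|\Pi)\ge\sum_iI(X_i;Y_i|U_i)$. Hence
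$$D(P_\Pi\|Q_\Pi)\le\sum_i\delta_i. \tag{1}$$

**One pair.** Apply the rectangle property and sum out $X_{>i}$ and $Y_{<i}$. This shows that, given $U_i$, the pair $(X_i,Y_i)$ has a law of the form
$$\mu_{\beta,s}(x,y)\propto\exp(\beta xy+s_1x+s_2y),$$
where $\tanh\beta=\mathbb EX_iY_i$ and $s\in[-\infty,\infty]^2$. Let $g(\beta,s)$ be the mutual information of this law.

For finite $s$, the function $g$ is analytic and nonnegative, and it vanishes at $\beta=0$. Thus $g/\beta^2$ is analytic. It is also even in $s$. Using Taylor's theorem when $\|s\|\le1$, and $g\ge0$ otherwise, we obtain
$$g(\beta,0)-g(\beta,s)\le C\beta^2\min(1,\|s\|^2).$$

The vector $s$ is linear in the logarithms of the four probabilities. It is therefore a Lipschitz function of these probabilities near $\mu_{\beta,0}$, uniformly for $|\beta|\le1$. Pinsker's inequality then gives
$$\min(1,\|s\|^2)\le C\,D(\mu_{\beta,s}\|\mu_{\beta,0}).$$
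Averaging over $U_i$ yields
$$\delta_i\le C\rho^2I(X_i,Y_i;U_i)=C\rho^2\big[I(X_i;U_i|Y_i)+I(Y_i;U_i|X_i)+\delta_i\big]. \tag{2}$$

**Summation.** Since the pairs are independent,
$$\sum_iI(X_i;U_i|Y_i)\le\sum_iI(X_i;\Pi|Y,X_{<i})=I(X;\Pi|Y).$$
The same argument in reverse order gives $\sum_iI(Y_i;U_i|X_i)\le I(Y;\Pi|X)$. Both right-hand sides are at most $I(X,Y;\Pi)$. When $C\rho^2\le1/2$, summing (2) gives $\sum_i\delta_i\le4C\rho^2I(X,Y;\Pi)$. Together with (1), this proves the lemma. ∎

## Appendix B: Proof of Lem. 2

Throughout, $k$ is large and $o(1)$ refers to $k\to\infty$.

**Step 1: from correlation to an eigenvalue count.** Let $Z$ be a $k\times k$ matrix of independent standard Gaussians. Let $W=(Z+Z^\top)/\sqrt{2k}$ have eigenvalues $\lambda_1(W)\le\dots\le\lambda_k(W)$. Let $\gamma_j$ be the $j/k$ quantile of the semicircle density $\sqrt{4-x^2}/(2\pi)$.

We use the following theorem of O'Rourke [21], which extends [20] to real matrices: *if $j/k$ converges to a point of $(0,1)$, then $k(\lambda_j(W)-\gamma_j)/\sqrt{\log k}$ converges in law to a centered Gaussian.* By passing to subsequences, it implies
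$$\max_{0.1k\le j\le0.9k}\Pr\big[\,|\lambda_j(W)-\gamma_j|>\ell/k\,\big]=o(1). \tag{3}$$

Define
$$W_1=\frac{X+X^\top}{2\sqrt k},\qquad W_2=\frac{Y+Y^\top}{2\sqrt k}.$$
Then $W_1+W_2$ has the law of $\sqrt{1+\theta\rho}\,W$. Each of $\|W_1\|,\|W_2\|$ tends to $\sqrt2$ in probability.

For an integer $j\in[0.7k,0.8k]$, set
$$\tau_j=\gamma_j+\frac{6\ell}k,\qquad H_1=\frac{W_1-\tau_jI}{5},\qquad H_2=\frac{W_2}{5},\qquad H=H_1+H_2 .$$
In this range $1/2\le\gamma_j<\tau_j\le1$. So, with probability $1-o(1)$,
$$\|H_1\|\le3/5,\qquad\|H_2\|\le2/5. \tag{4}$$

The semicircle density lies between $1/4$ and $1/3$ on $[0,1.2]$. Consecutive quantiles in that interval are therefore between $3/k$ and $4/k$ apart. By (3), the following holds with probability $1-o(1)$. If $\theta=0$, then
$$\lambda_{j+\ell}(W_1+W_2)\le\gamma_j+5\ell/k=\tau_j-\ell/k .$$
If $\theta=1$, then
$$\lambda_{j-\ell}(W_1+W_2)\ge(1+0.4\rho)(\gamma_j-5\ell/k)\ge\gamma_j-5\ell/k+0.16\rho\ge\tau_j+\ell/k .$$

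Let $\mathcal E$ be the event that (4) holds and that

- for $\theta=0$, the lowest $j+\ell$ eigenvalues of $H$ lie in $[-1,-1/k]$;
- for $\theta=1$, the highest $k-j+\ell$ eigenvalues of $H$ lie in $[1/k,1]$.

We have shown that $\Pr[\mathcal E]=1-o(1)$, uniformly in $j$.

To choose $j$, define
$$\Sigma(H)=\frac1k\sum_{a=1}^k\min\Big(k,\frac1{|\lambda_a(H)|}\Big).$$
The thresholds $\tau_j$ are $3/k$-separated. Hence $\sum_j\min(k,5/|\lambda-\tau_j|)\le Ck\ell$ for every real $\lambda$. There are at least $k/11$ values of $j$, so for every $X,Y$ the average of $\Sigma(H)$ over $j$ is at most $C\ell$. We may thus fix a deterministic $j$ such that
$$\mathbb E\,\Sigma(H)\le C\ell\qquad\text{for both values of }\theta. \tag{5}$$

**Step 2: a rational filter.** Let $t_1\ge\dots\ge t_r$ list each of the numbers $1,\frac12,\dots,2^{-\ell}$ exactly $3\ell$ times. Thus $r=3\ell(\ell+1)$, $t_1=1$ and $t_r\ge1/(2k)$. Put
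$$p_0=1,\qquad p_i(\mu)=\prod_{a\le i}\frac{t_a-\mu}{t_a+\mu}.$$
We claim that, for $\mu\in[1/k,1]$,
$$|p_r(\mu)|\le k^{-4},\qquad\sum_{i=1}^r\frac{t_i\,p_{i-1}(\mu)^2}{(t_i+\mu)^2}\le\frac1{4\mu},\qquad\sum_{i=1}^r\frac{p_{i-1}(\mu)^2}{t_i}\le\frac3\mu. \tag{6}$$

Every factor of $p_i(\mu)$ has modulus at most 1. One of the listed numbers lies in $(\mu/2,\mu]$, and each of its $3\ell$ factors has modulus at most $1/3$. Since $27^{-\ell}\le k^{-4}$, the first bound follows. For the same reason, $|p_{i-1}(\mu)|\le k^{-4}$ whenever $t_i\le\mu/2$.

The second bound follows by summing the identity
$$p_{i-1}^2-p_i^2=\frac{4\mu\,t_i\,p_{i-1}^2}{(t_i+\mu)^2}.$$

For the third bound, the indices with $t_i>\mu/2$ satisfy $1/t_i\le9t_i/(t_i+\mu)^2$, so they contribute at most $9/(4\mu)$. The other indices contribute at most $2rk^{-7}$.

**Step 3: the linear system.** Let $\Gamma$ be a $j\times k$ matrix with independent $N(0,1/k)$ entries. For $z=(z_1,\dots,z_r)\in(\mathbb R^k)^r$, define $Mz\in\mathbb R^j\times(\mathbb R^k)^r$ by
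$$\begin{aligned}(Mz)_0&=\Gamma z_1,\\ (Mz)_i&=(t_iI+H)z_i-\sqrt{t_{i+1}/t_i}\,(t_iI-H)z_{i+1}\qquad(1\le i<r),\\ (Mz)_r&=(t_rI+H)z_r .\end{aligned}$$
Let $e=(e_1,0,\dots,0)$, where $e_1$ is the first basis vector of $\mathbb R^j$.

Substitute $H=H_1+H_2$. Let $M_2$ collect the terms that contain $H_2$, and let $M_1=M-M_2$. The norm $\|\Gamma\|$ concentrates at $1+\sqrt{j/k}$, so it is below 2 with probability $1-o(1)$. In that case (4) gives
$$\|M_1\|\le2+2\cdot\tfrac85<6,\qquad\|M_2\|\le\tfrac45<1 .$$

**Step 4: a short approximate solution when $\theta=0$.** Condition on $X,Y$ in $\mathcal E$. Let $\mathcal N$ be the span of the eigenvectors of the lowest $j+\ell$ eigenvalues of $H$. Let $x$ be the shortest vector of $\mathcal N$ with $\Gamma x=e_1$.

The restriction of $\Gamma$ to $\mathcal N$ is a $j\times(j+\ell)$ Gaussian matrix. The norm $\|x\|$ is the reciprocal of the distance from its first row to the span of its other rows. Hence $\|x\|^2$ has the law of $k/\chi^2_{\ell+1}$, whose mean is $k/(\ell-1)$. The law of $x$ is also invariant under rotations of $\mathcal N$. Taking functions of $H$ on $\mathcal N$, we obtain
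$$\mathbb E_\Gamma\langle x,(-H)^{-1}x\rangle\le\frac{k}{\ell-1}\cdot\frac{k\,\Sigma(H)}{j+\ell}. \tag{7}$$

Set
$$z_i=t_i^{-1/2}\,p_{i-1}(-H)\,x\qquad(1\le i\le r).$$
Then $(Mz)_0=e_1$. The identity $(t_i-\mu)p_{i-1}(\mu)=(t_i+\mu)p_i(\mu)$ shows that $(Mz)_i=0$ for $1\le i<r$. Together with (6), it also gives
$$\|(Mz)_r\|\le2\sqrt{2k}\,k^{-4}\|x\|.$$

By the third bound in (6), $\|z\|^2\le3\langle x,(-H)^{-1}x\rangle$. So (5) and (7) give $\mathbb E[\mathbf 1_{\mathcal E}\|z\|^2]\le Ck$. By Markov's inequality, with probability at least $1-C/K^2-o(1)$, the event $\mathcal E$ holds and $\|z\|<K\sqrt k$. Since $x=z_1$, we then have
$$\|Mz-e\|\le3Kk^{-3}<k^{-2}.$$

**Step 5: a certificate of infeasibility when $\theta=1$.** Again condition on $X,Y$ in $\mathcal E$. Let $\mathcal P$ be the span of the eigenvectors of the highest $k-j+\ell$ eigenvalues of $H$. Then $\dim\mathcal P^\perp=j-\ell$. The orthogonal complement of $\Gamma(\mathcal P^\perp)$ is therefore a uniformly random $\ell$-dimensional subspace of $\mathbb R^j$.

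Let $w_0$ be the projection of $e_1$ onto this subspace, normalized to unit length. Then $\langle w_0,e_1\rangle^2$ has the law of $\chi^2_\ell/(\chi^2_\ell+\chi^2_{j-\ell})$, with independent chi-square variables. With probability $1-o(1)$,
$$\langle w_0,e_1\rangle\ge\sqrt{\ell/(2k)}. \tag{8}$$

The vector $y=\Gamma^\top w_0$ lies in $\mathcal P$. The restriction of $\Gamma$ to $\mathcal P$ is independent of $w_0$, so $y\sim N(0,I_{\mathcal P}/k)$. Taking functions of $H$ on $\mathcal P$, we have $\mathbb E_\Gamma\langle y,H^{-1}y\rangle\le\Sigma(H)$. Set
$$w_i=-\sqrt{t_i}\,(t_iI+H)^{-1}p_{i-1}(H)\,y\qquad(1\le i\le r),$$
and let $w=(w_0,w_1,\dots,w_r)$.

We check that $M^\top w=0$. Its first block is $\Gamma^\top w_0+(I+H)w_1=y-y=0$. For $1\le i<r$, its block $i+1$ is
$$(t_{i+1}I+H)w_{i+1}-\sqrt{t_{i+1}/t_i}\,(t_iI-H)w_i=-\sqrt{t_{i+1}}\,p_i(H)y+\sqrt{t_{i+1}}\,p_i(H)y=0 .$$

By the second bound in (6), $\|w\|^2\le1+\frac14\langle y,H^{-1}y\rangle$. So (5) gives $\mathbb E[\mathbf 1_{\mathcal E}\|w\|^2]\le C\ell$. With probability at least $1-C/K^2-o(1)$, the event $\mathcal E$ holds, (8) holds, and $\|w\|^2<K^2\ell/2$. In that case, for every $z$,
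$$\|Mz-e\|\ge\frac{|\langle w,Mz-e\rangle|}{\|w\|}=\frac{\langle w_0,e_1\rangle}{\|w\|}>\frac1{K\sqrt k}.$$

Choosing $K$ large, and then $k$ large, completes the proof. ∎

## Appendix C: Proof of Lem. 3

**One block.** Take $M_1,M_2,e$ and $K$ from Lem. 2. Party 1 holds $X$ and draws $\Gamma$ privately, and party 2 holds $Y$. A party whose matrix violates its norm bound in Lem. 2 replaces that matrix by zero.

Let $u=(z,v)\in\mathbb R^q$, where $v$ has the dimension of $e$, so that $q=O(k\ell^2)$. Define
$$\phi_1(u)=\frac1{16}\Big\|M_1z+v-\frac e{2K\sqrt k}\Big\|,\qquad\phi_2(u)=\frac1{16}\|M_2z-v\|+\frac9{16}\big(\|u\|-1\big)_+ .$$
Both functions are nonnegative, convex and 1-Lipschitz. The two residual terms together are $9/16$-Lipschitz. Hence projection onto the unit ball does not increase $\psi=\phi_1+\phi_2$, and $\psi$ attains its global minimum in that ball.

Set $\Delta=1/(32K^2k)$. Call the block *good* if neither matrix was replaced and
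$$\min\psi<\Delta/10\ \text{ when }\theta=0,\qquad\min\psi>\Delta\ \text{ when }\theta=1 .$$
By Lem. 2, the block is good with probability greater than $0.99$. For $\theta=0$, divide the vector $z$ of that lemma by $2K\sqrt k$ and take $v=M_2z$. For $\theta=1$, use the triangle inequality to eliminate $v$.

For each $\theta$, goodness is an open condition on $(X,Y,\Gamma)$. Now replace each Gaussian pair $(X_{ab},Y_{ab})$ by $h^{-1/2}$ times a sum of $h$ independent pairs of uniform signs with correlation $\theta\rho$. By the central limit theorem and the portmanteau theorem, for a large finite $h$ the block is still good with probability at least $0.99$. Fix such an $h$.

**Many blocks.** Let $N=\lfloor d/q\rfloor$. If the constant in the lemma is small enough, then $N\ge20$ and the accuracy $c/k$ is at most $\Delta/50$.

Draw $\theta=(\theta_1,\dots,\theta_N)$ uniformly from $\{0,1\}^N$, and generate $N$ independent blocks with these parameters. Split the first $Nq$ coordinates of $x$ into $x_1,\dots,x_N\in\mathbb R^q$, and define
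$$F_a(x)=\frac1N\sum_{b=1}^N\phi_a^{(b)}\big(\sqrt N\,x_b\big),\qquad a=1,2.$$
These functions are convex, and they are 1-Lipschitz by the Cauchy–Schwarz inequality. The minimum of their sum is $\frac1N\sum_b\min\psi^{(b)}$, and it is attained in the unit ball.

**Recovering $\theta$.** Run the protocol, whose information cost we denote by $\mathcal I$, and append two steps.

1. The party holding the output $\hat x$ projects each $\sqrt N\hat x_b$ onto the unit ball. It rounds the result to a point $u_b$ of a fixed $(\Delta/100)$-net of that ball and announces $u_b$.
2. For each $b$, party $a$ announces whether $\phi_a^{(b)}(u_b)>\Delta/2$. Set $\hat\theta_b=1$ if either answer is positive, and $\hat\theta_b=0$ otherwise.

The net can be chosen with at most $(300/\Delta)^q$ points, so these steps use at most $CNq\ell$ bits.

If the protocol succeeds, then
$$\frac1N\sum_b\big(\psi^{(b)}(u_b)-\min\psi^{(b)}\big)\le\frac\Delta{50}+\frac\Delta{50}=\frac\Delta{25}.$$
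At most $N/10$ of the summands then exceed $0.4\Delta$. Every other good block has $\hat\theta_b=\theta_b$. By Markov's inequality, with probability at least $0.9$ at most $N/10$ blocks fail to be good. So $\hat\theta$ and $\theta$ differ in at most $N/5$ positions with probability at least $2/3-1/10>1/2$.

If $\hat\theta$ were independent of $\theta$, Hoeffding's inequality would bound the probability of this event by $e^{-0.18N}$. Data processing now gives, in nats and for the extended transcript $\Pi$,
$$I(\theta;\Pi)\ge\tfrac12\cdot0.18N-\ln2\ge N/20. \tag{9}$$

On the other hand, for each fixed $\theta$ the parties' signs satisfy the hypothesis of Lem. 1. The reference law $Q$ is the same for all $\theta$. Therefore
$$I(\theta;\Pi)\le\max_\theta D(P_{\Pi|\theta}\|Q_\Pi)\le C\rho^2(\mathcal I+CNq\ell). \tag{10}$$

Since $\rho^2q\ell=O(\ell^5/k)=o(1)$, inequalities (9) and (10) imply, for large $k$,
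$$\mathcal I\ge\frac{cN}{\rho^2}\ge c\,\frac d{k\ell^2}\cdot\frac{k^2}{\ell^2}=c\,\frac{dk}{\ell^4}.\qquad∎$$

## Appendix D: Proof of Th. 1

Here $\|\cdot\|$ is the given norm. We may assume that the ball contained in $\mathcal X$ is centered at the origin.

**Changing the norm.** Milman's quotient of subspace theorem [22] provides an absolute constant $K_0$, a subspace $\mathcal Y\subseteq\mathbb R^d$ and a linear map $J:\mathcal Y\to\mathbb R^{d'}$ with $d'\ge d/2$, such that
$$B_2^{d'}\subseteq J\{y\in\mathcal Y:\|y\|\le1\}\subseteq K_0B_2^{d'},$$
where $B_2^{d'}$ is the Euclidean unit ball.

Given $F_1,F_2$ on $\mathbb R^{d'}$ as in Lem. 3, define
$$\tilde F_a(x)=\inf_{y\in\mathcal Y}\big\{F_a(Jy)+2K_0\|x-y\|\big\}.$$
This function is convex and $2K_0$-Lipschitz, and it equals $F_a\circ J$ on $\mathcal Y$.

Let $y(x)$ be a nearest point of $\mathcal Y$ to $x$. Every $y\in\mathcal Y$ satisfies $\|y-y(x)\|\le2\|x-y\|$, so
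$$\tilde F_a(x)\ge F_a(Jy(x)).$$
It follows that $\tilde F_1+\tilde F_2$ has the same minimum as $F_1+F_2$ and attains it in the unit ball. Moreover, the map $x\mapsto Jy(x)$ does not increase the optimization error.

**Simulating the network.** Let $\alpha=\alpha(S)$, $S_1=S$ and $S_2=V\setminus S$. Give each node $i\in S_a$ the $L$-Lipschitz function
$$f_i(x)=\frac{\alpha n}{|S_a|}\cdot\frac{LR}{2K_0}\,\tilde F_a(x/R).$$
Then $f(x)=\frac{\alpha LR}{2K_0}(\tilde F_1+\tilde F_2)(x/R)$. An $\varepsilon$-minimizer of $f$ over $\mathcal X$ thus yields a point at which $F_1+F_2$ is within
$$\frac{2K_0\varepsilon}{\alpha LR}\le\frac{2K_0}\kappa$$
of its minimum.

Party $a$ simulates the nodes of $S_a$. Whenever one of these nodes uses a link across the cut, the party draws the channel noise and announces the channel output. This defines a two-party protocol.

Given its channel input, each announced output is independent of the functions and of the earlier transcript. It therefore adds at most $B$ bits to the mutual information between the functions and the transcript. The information cost is at most $2TB|\partial S|$ bits.

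Take $k=\lfloor c_1\kappa/\log^2\kappa\rfloor$ for a small absolute constant $c_1$. When $\kappa\ge\kappa_0$, this $k$ is large, $k\ell^2\le cd'$, and $2K_0/\kappa\le c/k$. Lem. 3 then gives
$$2TB|\partial S|\ge c\,\frac{d'k}{\ell^4}\ge c\,\frac{d\kappa}{\log^6\kappa}.$$
If $d\ge\kappa\log^2\kappa$, the choice $k=\lfloor c_1\kappa\rfloor$ is admissible and gives the exponent 4. ∎

## Appendix E: Proof of Th. 2

Normalize so that $L=R=1$ and $\mathcal X$ is centered at the origin. Let $x^*$ minimize $f$ over $\mathcal X$.

**Exact sums.** Suppose that each node holds $O(d)$ integers of $O(\Lambda)$ bits. By Edmonds' theorem [23], the bidirected version of a $\nu$-edge-connected graph contains $\nu$ arc-disjoint spanning trees directed toward any chosen root.

Divide the coordinates evenly among these trees. Stream the partial sums toward the root, least significant bit first, and return the totals along the reversed trees. All nodes then know the coordinatewise sum after $O(\lceil d/\nu\rceil\Lambda/B+n)$ slots. It remains to show that $O(\kappa'\Lambda)$ such sums suffice.

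**Arbitrary norm.** We use the center of gravity method, as in [5], with $\eta=\varepsilon/6$. Coordinates are taken in an Auerbach basis. Subgradients then have coordinates in $[-1,1]$, and rounding each coordinate to within $\eta/d$ causes an error of at most $\eta$ in the dual norm.

All nodes maintain the same convex body, initially $\mathcal X$. At its centroid $x_t$, they sum their rounded subgradients and their values $f_i(x_t)-f_i(0)$, the latter rounded to within $\eta$. Let $\hat g$ be the resulting average subgradient. If $\hat g=0$, then $x_t$ has error at most $2\eta$ and they stop. Otherwise they discard the points with $\langle\hat g,x-x_t\rangle>0$.

Each step retains at most a fraction $1-1/e$ of the volume [24]. Within $O(d\log(1/\eta))$ steps, some point $x'$ of $(1-\eta)x^*+\eta\mathcal X$ is therefore discarded. At that step,
$$f(x_t)\le f(x')+2\eta\le f(x^*)+4\eta .$$
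The centroid with the smallest rounded value has error at most $6\eta=\varepsilon$.

**Euclidean norm.** We run consensus ADMM [3] for $s=\lceil2/\varepsilon\rceil$ steps, with $\eta=\varepsilon/(4s+10)$. Start from $z=0$ and $y_i=0$. In each step, node $i$ minimizes
$$f_i(x)+\langle y_i,x\rangle+\tfrac12\|x-z\|^2$$
over $\mathcal X$. It rounds the minimizer toward zero on the grid $(\eta/\sqrt d)\,\mathbb Z^d$, which gives a point $x_i\in\mathcal X$. Using one exact sum, the nodes set
$$z^+=\frac1n\sum_ix_i,\qquad y_i^+=y_i+x_i-z^+ .$$
Throughout, $\sum_iy_i=0$ and $\|y_i\|\le2s$.

Strong convexity and the rounding bound give
$$f_i(x_i)-f_i(x^*)+\langle y_i,x_i-x^*\rangle+\tfrac12\|x_i-z\|^2+\tfrac12\|x_i-x^*\|^2\le\tfrac12\|z-x^*\|^2+(2s+5)\eta .$$
Let $\Phi=\frac12\|z-x^*\|^2+\frac1{2n}\sum_i\|y_i\|^2$. Average the last inequality over $i$, using $\sum_iy_i=0$ and the fact that $z^+$ is the mean of the $x_i$. This gives
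$$\frac1n\sum_if_i(x_i)-f(x^*)\le\Phi-\Phi^++\frac\varepsilon2 .$$

Let $\hat x$ be the time average of $z^+$, and let $y_i$ now denote the final multipliers. The time average of $x_i$ equals $\hat x+y_i/s$. Summing over the steps, and using convexity and the Lipschitz property, we obtain
$$f(\hat x)-f(x^*)\le\frac1s\Big[\frac12+\frac1n\sum_i\Big(\|y_i\|-\frac12\|y_i\|^2\Big)\Big]+\frac\varepsilon2\le\frac1s+\frac\varepsilon2\le\varepsilon .$$

In the Euclidean case, the nodes use whichever of the two methods needs fewer sums. This proves the theorem. ∎
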